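# Hebb's Rule Without Spurious States: Augmented Patterns and One Reference Point

Claude

*Autonomous unpublished manuscript*

***Abstract*—**The spurious states of a Hopfield network can be removed without changing Hebb's rule. To each of $K$ patterns of length $N$, with $K$ a power of four, we append an explicit tag that does not depend on the data. States are measured from a fixed reference point, and one block of appended neurons receives a fixed bias. The stable states are then exactly the $K$ augmented patterns. This holds with $O(KN)$ neurons for arbitrary patterns and, with high probability, with $O(N+K+\sqrt{KN\ln (KN)})$ neurons for uniformly random ones. Up to constant factors, every data-independent augmentation of Hebb's rule needs as many neurons just to make the patterns strictly stable. In particular, $O(N)$ neurons hold on the order of $N/\ln N$ random patterns and no other stable state. At such loads, one parallel step from a blank tag corrects, with high probability, any fixed fraction below one half of randomly placed errors. The constants are absolute but very large.

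***Keywords*—**Associative memory, Augmented patterns, Hebb's rule, Local testability, Spurious states.

## I. Introduction

Hopfield's associative memory [1] learns by Hebb's rule [2]: each pattern is seen once, and each synapse uses only the two neurons that it joins. With $N$ neurons, about $N/(4\ln N)$ random patterns can all be recalled exactly [3], even after a linear number of errors [4].

The same rule also stores states that were never presented. The opposite of every stable state is stable. So are many mixtures of patterns, found by Amit, Gutfreund and Sompolinsky [5] and treated rigorously in [4], [6]. Bruck and Roychowdhury [7] showed that even orthogonal patterns can produce exponentially many such *spurious states*.

The usual remedies change the rule or the network. They include unlearning [8], analog neurons [9], a winner-take-all layer [10], a prewired scaffold [11], and Hadamard labels cleaned up by higher-order connections [12]. Wang, Cruz and Mulligan [13] change the patterns instead, appending dummy components so that all training pairs of a bidirectional memory are fixed points. That guarantee does not exclude other fixed points.

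The closest work is that of López-Rodríguez, Mérida-Casermeiro and Ortiz-de-Lazcano-Lobato [14], from which we take two ideas. They append fixed components to the patterns in order to avoid spurious states, and they use reference points other than the origin in order to raise the capacity. Their augmentation makes each pattern the unique minimizer of its own term of the energy. As Sec. II shows, the total energy still has spurious minima. This leaves the question of whether a Hebbian memory can be freed of all spurious states by such means.

We prove that it can. The neurons remain binary, and every weight, including those between appended neurons, is given by Hebb's rule. When the number of patterns is a power of four, the stable states are exactly the augmented patterns; other numbers are handled by loading some patterns more than once. For both worst-case and random data, the size of the network is optimal up to a constant factor among Hebbian schemes with data-independent tags and reference point. We know of no earlier proof that a binary, pairwise, purely Hebbian network can hold an unbounded number of arbitrary or random patterns and nothing else.

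Sec. II describes the model. Sec. III constructs the tags and determines the stable states. Sec. IV treats retrieval, Sec. V gives the matching lower bounds, and Sec. VI lists limitations and open questions. The longer proofs are in the Appendix.

## II. The Model

### A. The Network

There are $n$ neurons, with state $V\in\{-1,1\}^n$ and symmetric weights $w_{ij}$, where $w_{ii}=0$. Given a *reference point* $O\in[-1,1]^n$ and biases $h_i$, the energy is

$$E(V)=-\frac12\sum_{i,j}w_{ij}(V_i-O_i)(V_j-O_j)-\sum_i h_iV_i. \tag{1}$$

Up to an additive constant, this is the usual Hopfield energy with thresholds $\theta_i=\sum_jw_{ij}O_j-h_i$. The *field* of neuron $i$ is

$$F_i(V)=\sum_j w_{ij}(V_j-O_j)+h_i. \tag{2}$$

Flipping neuron $i$ changes the energy by $2V_iF_i(V)$. An *update* flips it if this quantity is negative.

A state is *stable* if $V_iF_i(V)\ge0$ for all $i$, and *strictly stable* if all these inequalities are strict. Vector norms are Euclidean and matrix norms are operator norms. *Random patterns* have independent uniform entries in $\{-1,1\}$.

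### B. The Augmented Memory

Let $X^{(k)}\in\{-1,1\}^N$ be a list of $K$ patterns. Pattern $k$ receives a *tag* $T^{(k)}\in\{-1,1\}^H$. The *augmented pattern* is $\hat X^{(k)}=(X^{(k)},T^{(k)})$, so $n=N+H$. We call the first $N$ neurons *original* and the others *appended*. The weights are always

$$w_{ij}=\sum_k \hat X^{(k)}_i\hat X^{(k)}_j\qquad(i\ne j). \tag{3}$$

**Definition.** A *fixed scheme* is a choice of tags, of a reference point, and of biases on the appended neurons, all independent of the patterns. A stable state is *spurious* if it is not an augmented pattern. In particular, opposite patterns count as spurious.

The augmentation in [14] appends $(-1,1)$ to every pattern and holds these two neurons fixed. Take three mutually orthogonal patterns. Their coordinatewise majority has inner product $N/2$ with each of them, and the two fixed neurons change any field by at most $6$. At the majority state, every original neuron therefore has $V_iF_i\ge N/2-9$. For $N\ge20$ this state remains stable, and so do the three opposite patterns.

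## III. How to Remove All Spurious States

Our tags are orthogonal, so Hebb's rule connects the appended neurons through a multiple of the projection onto their span. The reference point lets an appended neuron stay at $-1$ only if it receives almost the full support that a true tag would give it. We design the tags so that any shortfall is at least a fixed amount, and so that the number of neurons falling short is at least proportional to the distance from the nearest tag or opposite tag. The original neurons will be unable to make up all these shortfalls at once.

### A. The Tags

Let $K=4^d$ with $d\geq 1$, and index the patterns by $\mathbb G=\mathbb F_2^{2d}$. Write $\chi_a(k)=(-1)^{a\cdot k}$.

A *check* is a four-element subset $q\subset\mathbb G$ with sum zero. A function $u:\mathbb G\to\{-1,1\}$ *violates* $q$ if $\prod_{a\in q}u(a)=-1$. The functions $\pm\chi_k$ violate no check.

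**Lemma 1.** There is an explicit list $\mathcal Q$ of checks, with repetitions allowed, such that:

1) each $a\in\mathbb G$ belongs to a number $\deg(a)\le1152$ of them;

2) if $u$ violates $\nu$ of them, then $u$ differs from some function $\pm\chi_k$ in at most $C_1\nu$ points, where $C_1=6000$.

This is a bounded-degree form of the linearity test of Blum, Luby and Rubinfeld [15]. Its proof combines expanders with the Fourier argument of [16]; for earlier derandomized tests see [17]. Parity checks have been enforced before in Hopfield networks with designed weights [18]. Here they must arise from (3).

Set $\Lambda=1153$ and $\gamma=1/(16\Lambda)$. Form a list $\mathcal C$ of functions on $\mathbb G$ that contains:

- for each $a\in\mathbb G$, exactly $\Lambda-\deg(a)\ge1$ copies of $\chi_a$;
- for each $q\in\mathcal Q$ and each $a\in q$, the function $\frac12\sum_{b\in q}\chi_b-\chi_a$.

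The list has $\Lambda K$ members. All of them take values in $\{-1,1\}$, because the four signs $\chi_b(k)$, $b\in q$, have product $1$ and so are either all equal or of sum zero.

Write $c=\sum_aS_{c,a}\chi_a$ for $c\in\mathcal C$. A check contributes to $S$ the $4\times4$ block with diagonal entries $-\frac12$ and other entries $\frac12$, which is an orthogonal matrix. Hence $S^{\mathsf T}S=\Lambda I$. The *short tags* $B^{(k)}=(c(k))_{c\in\mathcal C}=S\chi_k$ therefore satisfy

$$\langle B^{(k)},B^{(l)}\rangle=\Lambda K\,\delta_{k,l},\qquad B^{(0)}=\mathbf 1. \tag{4}$$

The orthogonal projection onto their span is

$$P=\frac1{\Lambda K}\sum_kB^{(k)}B^{(k)\mathsf T}=\frac1\Lambda SS^{\mathsf T}. \tag{5}$$

**Lemma 2.** For $z\in\{-1,1\}^{\mathcal C}$, let

$$D(z)=\{c\in\mathcal C:\ z_c=-1,\ (Pz)_c\ge-1+4\gamma\}.$$

There are $k\in\mathbb G$ and $\varepsilon\in\{-1,1\}$ such that $\|z-\varepsilon B^{(k)}\|^2\le C_2|D(z)|$, where $C_2\geq1$ is an absolute constant.

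**Definition.** A length $H$ is *admissible* if $H=\Lambda KL$, where $L$ is a positive multiple of $32\Lambda$. For such $H$, our scheme is as follows.

1) The tag $T^{(k)}$ repeats each coordinate of $B^{(k)}$ exactly $L$ times. The $L$ neurons that carry coordinate $c$ form *block* $c$.

2) The reference point is $0$ on the original neurons and $-(1-\gamma)$ on the appended ones.

3) One block with $c=\chi_0\equiv1$ is the *anchor*. Its neurons have bias $2Kn$, and all other biases are zero.

Since $|w_{ij}|\le K$, the field of an anchor neuron is always positive. The anchor plays the role of the fixed components in [14].

### B. The Stable States

Let $X$, $T$ and $\hat X$ be the matrices with rows $X^{(k)}$, $T^{(k)}$ and $\hat X^{(k)}$. Let $c_i$ be column $i$ of $\hat X$; for a neuron of block $c$ it equals $c$. By (4), $TT^{\mathsf T}=HI$ and $T\mathbf 1=He_0$, where $e_0$ is the unit vector of index $0$. Thus, for a state $V=(x,y)$,

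$$F_i(V)=\langle c_i,m(V)\rangle-K(V_i-O_i)+h_i,\qquad m(V)=Xx+Ty+(1-\gamma)He_0. \tag{6}$$

Define the *crosstalk*

$$\tau=\max_{1\le i\le n,\;k\in\mathbb G}\big|\langle c_i,XX^{(k)}\rangle\big|,$$

which does not depend on $L$. Put $\delta=\gamma^2/(8\sqrt{C_2})$.

**Theorem 1.** Let $K=4^d$, let $H$ be admissible, and suppose that

$$\tau\le\gamma H/4,\qquad\|X\|^2\le\delta H. \tag{7}$$

Then the stable states are exactly the $K$ augmented patterns. Each of them satisfies $V_iF_i(V)\ge\gamma H/2$ for all $i$.

*Proof.* For $\varepsilon=\pm1$ we have $m(\varepsilon\hat X^{(k)})=\varepsilon XX^{(k)}+\varepsilon He_k+(1-\gamma)He_0$. Hence, for every neuron $i$,

$$\varepsilon\hat X_i^{(k)}\,\langle c_i,m(\varepsilon\hat X^{(k)})\rangle\ge H-(1-\gamma)H-\tau\ge\tfrac34\gamma H. \tag{8}$$

Admissibility gives $2K\le\gamma H/4$, and the anchor equals $+1$ in every augmented pattern. So (6) and (8), with $\varepsilon=1$, give the stated margin.

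Conversely, let $V=(x,y)$ be stable.

*Step 1: $y$ is constant on blocks.* If $V_i=1$ and $V_j=-1$ in the same block, then (6) gives $F_j-F_i=2K>0$. Stability requires $F_i\ge0\ge F_j$, a contradiction.

Let $z$ be the vector of block values. By (5), $\langle c,Ty\rangle=H(Pz)_c$ for $c\in\mathcal C$. Take $k$ and $\varepsilon$ from Lemma 2, and put

$$p=x-\varepsilon X^{(k)},\qquad r=y-\varepsilon T^{(k)}.$$

Then $\|r\|^2\le C_2L|D(z)|$.

*Step 2: errors in the tag require errors in the pattern.* A neuron in a block $c\in D(z)$ has $V_i=-1$, $V_i-O_i=-\gamma$ and $h_i\geq0$. Its stability, together with $c(0)=1$, gives

$$0\ge\langle c,m(V)\rangle=\langle c,Xx\rangle+H(Pz)_c+(1-\gamma)H\ge\langle c,Xx\rangle+3\gamma H.$$

Therefore $\langle c,Xp\rangle\le-3\gamma H+\tau\le-2\gamma H$. Summing squares over these $L|D(z)|$ neurons,

$$4\gamma^2H^2L|D(z)|\le\|T^{\mathsf T}Xp\|^2=H\|Xp\|^2\le\delta H^2\|p\|^2.$$

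It follows that

$$\|r\|^2\le\frac{C_2\delta}{4\gamma^2}\|p\|^2. \tag{9}$$

*Step 3: errors in the pattern cannot be sustained.* There are $\|p\|^2/4$ original neurons with $x_i=-\varepsilon X_i^{(k)}$. For each of them, stability gives $x_i\langle c_i,m(V)\rangle\ge0$, while (8) gives $x_i\langle c_i,m(\varepsilon\hat X^{(k)})\rangle\le-\gamma H/2$. The two vectors $m$ differ by $Xp+Tr$. Thus

$$\frac{\gamma^2H^2}{16}\|p\|^2\le\|X^{\mathsf T}(Xp+Tr)\|^2\le2\delta H^2\big(\delta\|p\|^2+\|r\|^2\big).$$

Inserting (9) and the value of $\delta$, we obtain

$$\|p\|^2\le\Big(\frac{\gamma^2}{2C_2}+\frac18\Big)\|p\|^2.$$

The factor is less than one. So $p=0$, and then $r=0$ by (9). Hence $V=\varepsilon\hat X^{(k)}$, and the anchor forces $\varepsilon=1$. ∎

Checking (7) gives the main result.

**Theorem 2.** There is an absolute constant $C_0\ge\max(4/\gamma,1/\delta)$ with the following property. Let $K=4^d$ and let $H$ be admissible. Then (7) holds, so that all augmented patterns are strictly stable and there is no spurious state,

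1) for every list of patterns, if $H\ge C_0KN$;

2) for random patterns, with probability at least $1-2/(KN)$, if

$$H\ge C_0\Big(N+K+\sqrt{KN\ln(KN)}\Big). \tag{10}$$

If the number of patterns is not a power of four, we fill the list by loading each pattern at most four times, under different tags. Both parts remain valid, and the original parts of the stable states are exactly the given patterns.

**Corollary 1.** Under the hypotheses of Theorem 1, every sequence of energy-decreasing single flips has length $O(n^2)$. If it cannot be continued, it ends at an augmented pattern.

Indeed, the weight matrix $\hat X^{\mathsf T}\hat X-KI$ has norm at most $2H$, so $|E|\le4Hn+2KnL\le6n^2$. All fields are integer multiples of $\gamma$, so each flip lowers the energy by at least $2\gamma$.

## IV. Retrieval Without Knowing the Tag

A content-addressable memory must recover a pattern from a corrupted copy of its original part alone. For this purpose the appended neurons start in a fixed state.

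**Definition.** The *blank tag* $Z$ has $\gamma L/2$ neurons at $+1$ in each block, and the others at $-1$.

The mean of $Z$ on each block is $-(1-\gamma)$, which is the value of the reference point there. Consequently

$$m(x,Z)=Xx, \tag{11}$$

so the original neurons have exactly the fields of the classical $N$-neuron Hopfield network.

**Theorem 3.** Fix $0\le\rho<1/2$ and $0<\eta<1$. Let the patterns be random, let $K=4^d$, and let $H$ be the least admissible length that is at least $3C_0N$. For each $k$, form a cue $x^{(k)}$ by flipping at most $\rho N$ positions of $X^{(k)}$, chosen independently of the patterns. Each of the following holds with probability tending to one as $N\to\infty$.

1) If $K\le(1-\eta)(1-2\rho)^2N/(4\ln N)$, then for every $k$, one parallel update of all neurons takes $(x^{(k)},Z)$ to $\hat X^{(k)}$.

2) If $K\le\kappa(1-2\rho)^2N/\ln N$, where $\kappa\in(0,1)$ is an absolute constant, the same holds for one sequential sweep in uniformly random order.

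In both cases $n=O(N)$ and, with probability tending to one, there is no spurious state.

The load in part 1 is the one that McEliece et al. [3] obtained for the classical network on $N$ neurons.

By (11), one may also update only the original neurons at first, and then apply Theorem 3 with $\rho=0$. With this schedule, and at the loads of that theorem, every cue that the classical network restores is still restored. This includes the worst-case cues studied in [4].

## V. Capacity of the Network

We now compare Theorem 2 with a much weaker requirement. Say that a fixed scheme *holds* a list of patterns if $\hat X_i^{(k)}F_i(\hat X^{(k)})>0$ for every $k$ and every original neuron $i$. Spurious states are allowed, and $K$ need not be a power of four.

**Theorem 4.** Consider any fixed scheme with $n$ neurons.

1) If it holds every list of $K$ patterns of length $N$, then $n\ge(K-1)(N-1)/2$.

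2) If $KN\to\infty$ and $n\le c_0\big(K+\sqrt{KN\ln(KN)}\big)$, where $c_0=1/2000$, then the probability that it holds a list of random patterns tends to zero.

Since $n\ge N$ always, Theorems 2 and 4 have the following consequences.

**Corollary 2.** Let $K=4^d$ and $N\ge2$. The least size of a fixed scheme that makes all patterns strictly stable and has no spurious state is

$$\Theta(KN)\quad\text{for arbitrary lists},$$

$$\Theta\Big(N+K+\sqrt{KN\ln(KN)}\Big)\quad\text{for random lists}.$$

In the second case, success is required with probability tending to one as $KN\to\infty$. Allowing spurious states changes neither order of magnitude.

**Corollary 3.** For random patterns and $n=O(N)$, the largest load of a fixed scheme is of order $N/\ln N$, with or without spurious states. If instead $N\le K/\ln K$, then $O(K)$ neurons suffice for exact storage without spurious states, so the capacity parameter $\alpha=K/n$ is bounded away from zero.

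The last assertion concerns storage only, since that range lies outside Theorem 3.

## VI. Conclusions and Future Work

Augmented patterns, one reference point and one biased block suffice to remove every spurious state of a Hebbian memory. Among fixed schemes, this costs only a constant factor more neurons than making the patterns strictly stable.

The construction has limitations. Its constants are far too large for practical use. Its guarantees apply only after all $K$ tags have been loaded. From a cue not covered by Sec. IV, the sequential dynamics reaches a stored pattern, but not necessarily the nearest one; the reference point favours the pattern of index $0$.

We leave the following questions open.

1) Can retrieval from the original part alone be guaranteed for every update order, or for the steepest-descent dynamics of [14]?

2) Can a fixed scheme without spurious states correct a linear number of worst-case errors in the tags?

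3) With no reference point and no biases, can tags alone remove all spurious states other than the opposite patterns?

## Appendix

**Proof of Lemma 1.**

Write $\mathbb G=U\times U$, with $U=\mathbb F_2^d$. For every $s$, the Margulis–Gabber–Galil graph is an explicit $8$-regular multigraph on $s^2$ vertices whose second eigenvalue is at most $5\sqrt2$ [19, Sec. 8]. If $|U|$ is a square, take this graph on $U$ and double its edges. Otherwise take it on $2|U|$ vertices and identify them in pairs.

Either way we get $16|U|$ directed edges on $U$, with $16$ entering and $16$ leaving each vertex. Since $1-5\sqrt2/8>1/9$, every $\phi:U\to\{-1,1\}$ satisfies

$$\Pr_{a,a'\text{ independent}}[\phi(a)\ne\phi(a')]\le9\Pr_{aa'\text{ an edge}}[\phi(a)\ne\phi(a')]. \tag{12}$$

Consider three families of quadruples:

- (i) $(a,b),(a',b),(a,b'),(a',b')$, for all edges $aa'$ and $bb'$;
- (ii) $(a,b),(a',b),(a+b,b),(a'+b,b)$, for all edges $aa'$ and all $b\in U$;
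- (iii) family (ii) with the two factors of $\mathbb G$ exchanged.

Every quadruple has sum zero. If two of its entries coincide, so do the other two, and it can never be violated. Let $\mathcal Q$ consist of the quadruples with distinct entries. A point occurs at most $4(256+16+16)=1152$ times, which proves part 1.

Let $\zeta=\nu/K$. Each family has at least $K$ members, so a fraction at most $\zeta$ of each family is violated.

Apply (12) first to $b\mapsto u(a,b)u(a',b)$ and then to $a\mapsto u(a,b)u(a,b')$. This shows that a quadruple of form (i) with $a,a',b,b'$ all independent is violated with probability at most $81\zeta$. Fix $a',b'$ for which the conditional probability is at most $81\zeta$. Then $u(a,b)=f(a)g(b)$ outside a fraction $81\zeta$ of $\mathbb G$, where

$$f(a)=u(a,b')u(a',b'),\qquad g(b)=u(a',b).$$

Each entry of a random quadruple of family (ii) is uniform on $\mathbb G$. Hence, for a random edge $aa'$ and a uniform $b$, the product

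$$f(a)f(a')f(a+b)f(a'+b)$$

equals $-1$ with probability at most $\zeta+4\cdot81\zeta=325\zeta$. By (12) applied to $a\mapsto f(a)f(a+b)$, this probability is at most $2925\zeta$ when $a,a',b$ are independent. In that case the mean of the product is $\sum_s\hat f(s)^4$, where $\hat f(s)=\mathbb E_a f(a)(-1)^{s\cdot a}$. By Parseval's identity,

$$1-2\cdot2925\zeta\le\sum_s\hat f(s)^4\le\max_s|\hat f(s)|.$$

So $f$ differs from a signed character on a fraction at most $2925\zeta$ of $U$. Family (iii) gives the same for $g$. Thus $u$ differs from some $\pm\chi_k$ on a fraction at most $(81+2\cdot2925)\zeta\le6000\zeta$ of $\mathbb G$. ∎

**Proof of Lemma 2.**

Let $s=Pz-z$. This vector is orthogonal to the range of $P$, which contains both $Pz$ and $\mathbf 1$. Therefore

$$\|s\|^2=\langle s,\mathbf 1-z\rangle=2\sum_{c:\,z_c=-1}s_c. \tag{13}$$

The entries of $S$ are multiples of $1/2$. By (5), each $s_c$ is then a multiple of $1/(4\Lambda)=4\gamma$. So the positive terms in (13) are exactly those with $c\in D(z)$. The absolute row sums of $S$ are at most $2$ and its absolute column sums are at most $2\Lambda$, whence $|s_c|\le5$. We conclude that

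$$\|s\|^2\le10|D(z)|. \tag{14}$$

Write $Pz=S\mu$. For each $a$, choose one copy of $\chi_a$ in $\mathcal C$, and let $u(a)$ be the value of $z$ there. The value of $Pz$ at that coordinate is $\mu_a$, so $\|u-\mu\|\le\|s\|$. By orthogonality,

$$\|z-Su\|^2=\|s\|^2+\Lambda\|u-\mu\|^2\le(\Lambda+1)\|s\|^2. \tag{15}$$

If $u$ violates $q$, then $\sum_{b\in q}u(b)=\pm2$. The four coordinates of $Su$ that belong to $q$ then lie in $\{0,\pm2\}$, and each differs from the corresponding coordinate of $z$ by at least $1$. So the number $\nu$ of violated checks satisfies $4\nu\le\|z-Su\|^2$. Lemma 1 provides $k$ and $\varepsilon$ with

$$\|Su-\varepsilon B^{(k)}\|^2=\Lambda\|u-\varepsilon\chi_k\|^2\le4\Lambda C_1\nu\le\Lambda C_1\|z-Su\|^2.$$

Together with (14), (15) and the triangle inequality, this proves the lemma with $C_2=20(\Lambda+1)(1+\Lambda C_1)$. ∎

**Proof of Theorem 2.**

Part 1 follows from the bounds $\tau\le KN$ and $\|X\|^2\le KN$.

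For part 2, a random $K\times N$ sign matrix satisfies $\|X\|^2\le C(K+N)$, for an absolute $C$, except with probability $2e^{-(K+N)}\le1/(KN)$ [20, Theorem 4.4.5]. Next consider

$$\langle c_i,XX^{(k)}\rangle=\sum_l\sum_{j\le N}\hat X_i^{(l)}X_j^{(l)}X_j^{(k)}.$$

The terms with $l=k$ or $j=i$ contribute at most $N+K$ in absolute value. Given row $k$ of $X$ and the column $c_i$, the others are at most $KN$ independent uniform signs. By Hoeffding's inequality, their sum exceeds $t$ in absolute value with probability at most $2e^{-t^2/(2KN)}$.

Neurons of one block share a column, so there are at most $K(N+\Lambda K)\le(\Lambda+1)(KN)^2$ sums to control. Taking $t$ to be a large constant multiple of $\sqrt{KN\ln(KN)}$ makes the total failure probability at most $1/(KN)$. Thus (10) implies (7) when $C_0$ is large.

If each pattern is loaded up to four times, $\|X\|$ at most doubles. After grouping equal patterns, the terms above have coefficients of size at most $4$. The same proof applies with a larger $C_0$. ∎

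**Proof of Theorem 3.**

In both parts $K\le N/\ln N$. For large $N$, condition (10) therefore holds and $H\le4C_0N$. By Theorem 2, (7) holds with probability tending to one.

Put $\beta=(1-2\rho)N$. By (6) and (11), for every neuron $i$,

$$\hat X_i^{(k)}F_i(x^{(k)},Z)\ge\beta-2K+\Sigma_{i,k},\qquad
\Sigma_{i,k}=\sum_{l\ne k}\ \sum_{j\le N,\,j\ne i}\hat X_i^{(k)}\hat X_i^{(l)}X_j^{(l)}x_j^{(k)}. \tag{16}$$

Given $X^{(k)}$, the cue and the column $c_i$, the sum $\Sigma_{i,k}$ consists of at most $KN$ independent uniform signs. For large $N$ there are at most $K(N+\Lambda K)\le N^2$ different such sums.

In part 1, the right side of (16) fails to be positive with probability at most

$$\exp\Big(-\frac{(\beta-2K)^2}{2KN}\Big)\le N^{-2/(1-\eta)+o(1)}.$$

A union bound proves the claim.

In part 2, $\Pr[\Sigma_{i,k}<-\beta/4]\le N^{-1/(32\kappa)}$. For small $\kappa$, all the signed fields in (16) are therefore at least $\beta/2$, with probability tending to one. By Theorem 1, the signed fields at the target $\hat X^{(k)}$ are at least $\gamma H/2\ge\beta/2$. Fix patterns and cues that have these properties and satisfy (7).

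Generate the order of the sweep by independent uniform times $t_j\in[0,1]$. Let $V^i$ be the state in which the neurons with $t_j<t_i$ have their target values and the others have their initial values. If $\hat X_i^{(k)}F_i(V^i)>0$ for all $i$, induction along the sweep shows that it ends at $\hat X^{(k)}$.

Condition on $t_i$. The field $F_i$ is affine and does not depend on $V_i$. So the mean of $\hat X_i^{(k)}F_i(V^i)$ is a convex combination of its initial and target values, and is at least $\beta/2$. Its random part is a sum of independent terms with ranges of length at most $2|w_{ij}|$, and

$$\sum_jw_{ij}^2\le\|\hat X^{\mathsf T}c_i\|^2\le2HK.$$

Hoeffding's inequality bounds the probability of a nonpositive value by

$$\exp\Big(-\frac{\beta^2}{16HK}\Big)\le N^{-1/(64C_0\kappa)}.$$

For small $\kappa$, a union bound over the $Kn=O(N^2)$ pairs $(i,k)$ completes the proof. ∎

**Proof of Theorem 4.**

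Fix an index $k$. For $l\ne k$ and $j\le N$, put

$$Y_j^l=X_j^{(k)}X_j^{(l)},\qquad \omega_j=1-X_j^{(k)}O_j\in[0,2],\qquad b_l=\sum_{j>N}\hat X_j^{(l)}\big(\hat X_j^{(k)}-O_j\big).$$

The numbers $b_l$ do not depend on the patterns. Pattern $k$ itself contributes at most $2n$ to the signed field. So, for each original neuron $i$,

$$X_i^{(k)}F_i(\hat X^{(k)})\le2n+\sum_{l\ne k}Y_i^l\Big(b_l+\sum_{j\le N,\,j\ne i}\omega_jY_j^l\Big). \tag{17}$$

*Part 1.* Choose $X^{(k)}$ so that all $\omega_j\ge1$, and let $G=\sum_{j=2}^N\omega_j\ge N-1$. For a sign $\sigma$, take $Y_j^l=\sigma$ for all $j\ge2$ and all $l\neq k$. Then choose the $Y_1^l$ to minimize the right side of (17) for $i=1$. Since the scheme holds this list,

$$2n>\sum_{l\ne k}|b_l+\sigma G|.$$

Averaging over the two values of $\sigma$ gives $2n>(K-1)G\geq (K-1)(N-1)$.

*Part 2.* By passing to subsequences, it suffices to treat two cases.

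Suppose first that $K\ge3n$, so that $K\to\infty$. If the list is held, the first column of $X$ is the sign pattern of an affine function of the other $n-1$ columns of $\hat X$. On $K$ given points of $\mathbb R^{n-1}$ there are at most $2\sum_{j<n}\binom{K-1}{j}$ such sign patterns [21], and this number is $o(2^K)$. The first column is uniform and independent of the others, so the probability tends to zero.

Now suppose that $K<3n$. Then $KN<3n^2$ and $n\to\infty$. The hypothesis gives $n\le2c_0\sqrt{KN\ln(KN)}$, so for large $n$,

$$n^2\le12c_0^2KN\ln n. \tag{18}$$

In particular, $K,N\ge n/\ln n$.

We use a standard consequence of the Paley–Zygmund inequality. If $\Sigma$ is a weighted sum of independent uniform signs with variance $v$, then $\mathbb E\Sigma^4\le3v^2$, and so

$$\Pr[\Sigma\le-\sqrt v/2]=\Pr[\Sigma\ge\sqrt v/2]\ge3/32>1/11. \tag{19}$$

Let $I=\{1,\dots,\lfloor\sqrt n\rfloor\}$. Each $\omega_j$ is at least $1$ with probability at least $1/2$, independently. So $\sum_{j\le N,\,j\notin I}\omega_j^2\ge N/4$ with probability tending to one. Condition on such an $X^{(k)}$. The $Y_j^l$ remain independent uniform signs. Put

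$$a_l=b_l+\sum_{j\le N,\,j\notin I}\omega_jY_j^l.$$

For $i\in I$, the right side of (17) equals

$$2n+\sum_{l\ne k}a_lY_i^l+\sum_{l\ne k}\ \sum_{j\in I\setminus\{i\}}\omega_jY_i^lY_j^l. \tag{20}$$

Given the signs $Y_i^l$, the last sum has at most $3n^{3/2}$ independent centred terms, each bounded by $2$. It exceeds $n$ with probability at most $e^{-\sqrt n/24}$. With probability tending to one, it is therefore at most $n$ for all $i\in I$.

The $a_l$ are independent, and (19) gives $\Pr[|a_l|\ge\sqrt N/4]\ge1/11$. With probability tending to one, at least $K/12$ indices satisfy this bound. Condition on such values of the $a_l$. From these indices form $J=\lfloor(\ln n)/10\rfloor$ disjoint groups, each of size at least $K/(16J)$.

By (19), each group contributes at most $-\sqrt{KN/J}/32$ to $\sum_la_lY_i^l$ with probability at least $1/11$. The remaining indices contribute at most $0$ with probability at least $1/2$. Hence

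$$\Pr\Big[\sum_{l\ne k}a_lY_i^l\le-\tfrac1{32}\sqrt{KNJ}\Big]\ge\tfrac12\,11^{-J}\ge\tfrac12\,n^{-1/4}.$$

These events are independent for different $i\in I$, and $|I|\,n^{-1/4}\to\infty$. So one of them occurs with probability tending to one. For large $n$ we have $J\ge(\ln n)/12$, and (18) gives

$$\tfrac1{32}\sqrt{KNJ}\ge\frac{n}{384c_0}>3n.$$

For that neuron, (20) is negative, and the list is not held. ∎

## References

[1] J. J. Hopfield, "Neural networks and physical systems with emergent collective computational abilities," *Proc. Nat. Acad. Sci. USA*, vol. 79, 1982, pp. 2554–2558.

[2] D. O. Hebb, *The Organization of Behavior*. New York: Wiley, 1949.

[3] R. J. McEliece, E. C. Posner, E. R. Rodemich and S. S. Venkatesh, "The capacity of the Hopfield associative memory," *IEEE Trans. Inform. Theory*, vol. 33, 1987, pp. 461–482.

[4] J. Komlós and R. Paturi, "Convergence results in an associative memory model," *Neural Networks*, vol. 1, 1988, pp. 239–250.

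[5] D. J. Amit, H. Gutfreund and H. Sompolinsky, "Spin-glass models of neural networks," *Phys. Rev. A*, vol. 32, 1985, pp. 1007–1018.

[6] V. Gayrard, "Mixed memories in Hopfield networks," arXiv:2504.04879, 2025.

[7] J. Bruck and V. P. Roychowdhury, "On the number of spurious memories in the Hopfield model," *IEEE Trans. Inform. Theory*, vol. 36, 1990, pp. 393–397.

[8] J. J. Hopfield, D. I. Feinstein and R. G. Palmer, "'Unlearning' has a stabilizing effect in collective memories," *Nature*, vol. 304, 1983, pp. 158–159.

[9] Y. Roudi and A. Treves, "Disappearance of spurious states in analog associative memories," arXiv:cond-mat/0302029, 2003.

[10] E. B. Baum, J. Moody and F. Wilczek, "Internal representations for associative memory," *Biol. Cybernetics*, vol. 59, 1988, pp. 217–228.

[11] S. Sharma, S. Chandra and I. Fiete, "Content addressable memory without catastrophic forgetting by heteroassociation with a fixed scaffold," *Proc. ICML*, 2022.

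[12] H. G. Loos, *Quadratic Hadamard Memories II*, Laguna Research Laboratory, DTIC report ADA229178, 1990.

[13] Y.-F. Wang, J. B. Cruz and J. H. Mulligan, "Two coding strategies for bidirectional associative memory," *IEEE Trans. Neural Networks*, vol. 1, 1990, pp. 81–92.

[14] D. López-Rodríguez, E. Mérida-Casermeiro and J. M. Ortiz-de-Lazcano-Lobato, "Hopfield network as associative memory with multiple reference points," 2005.

[15] M. Blum, M. Luby and R. Rubinfeld, "Self-testing/correcting with applications to numerical problems," *J. Comput. System Sci.*, vol. 47, 1993, pp. 549–595.

[16] M. Bellare, D. Coppersmith, J. Håstad, M. Kiwi and M. Sudan, "Linearity testing in characteristic two," *IEEE Trans. Inform. Theory*, vol. 42, 1996, pp. 1781–1795.

[17] E. Ben-Sasson, M. Sudan, S. Vadhan and A. Wigderson, "Randomness-efficient low degree tests and short PCPs via epsilon-biased sets," *Proc. STOC*, 2003.

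[18] R. Chaudhuri and I. Fiete, "Associative content-addressable networks with exponentially many robust stable states," arXiv:1704.02019, 2017.

[19] S. Hoory, N. Linial and A. Wigderson, "Expander graphs and their applications," *Bull. Amer. Math. Soc.*, vol. 43, 2006, pp. 439–561.

[20] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[21] T. M. Cover, "Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition," *IEEE Trans. Electronic Computers*, vol. EC-14, 1965, pp. 326–334.
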